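# Bins versus Records in Subsampled Bias Detection: A Chebyshev Staircase of Sample Complexities

Claude

*Autonomous unpublished manuscript*

## Abstract

Bias can be detected by checking a random subset of the bins of a histogram against the error bars of a reference. The existing guarantee counts the bins inspected and treats their masses as known. In an audit, the masses are estimated from records. Here, we determine how many records are needed for a given budget of bins. For a uniform reference on $N$ bins with narrow error bars, our upper and lower bounds match up to universal constants. When a fixed fraction $\epsilon$ of the bins deviates by a fixed multiple $\lambda$ of the tolerance $\Delta$, an audit with $s$ bins and error probability $\delta$ needs

$$\Theta\Big(\frac1{N\Delta^2}\Big(\frac{\ln(1/\delta)}{s}\Big)^{1/(2J)}\Big)$$

records. The integer $J$ is the least degree for which the Chebyshev polynomial satisfies $\epsilon T_J(\lambda)^2>1$, so the exponent jumps at infinitely many explicit thresholds. We also find the worst case over all references and all dimensions for detecting $k$ violated bins.

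## 1 Introduction

An auditor of an AI system typically compares a sample of its decisions with a reference population that is known only up to error bars. Martinez Matilla and Marecek [1] model this as a point-to-subspace query in the supremum norm. A histogram over $n$ features, with exponentially many bins, is acceptable if every bin lies within $\Delta$ of the reference. They show that if a fraction $\epsilon$ of the $N$ bins fails this check, then $O(\frac{n\log n}{\epsilon}\log\frac{n\log n}{\epsilon}+\frac1\epsilon\log\frac1\delta)$ random bins reveal it with probability $1-\delta$.

When the masses are known exactly, $\lceil\epsilon^{-1}\ln(1/\delta)\rceil$ bins already suffice, because $s$ random bins miss every violation with probability at most $(1-\epsilon)^s$. What limits the approach is the number of *records* behind those masses.

Neighbouring problems are well understood. Testing uniformity without tolerance takes order $\sqrt N$ records [2], and sparse alternatives are treated in [3]. A small tolerance in the $\chi^2$ divergence is free [4], whereas a constant tolerance in total variation raises the cost to $N/\log N$ [5, 6]. Kania et al. [7] study Gaussian models in which one $\ell_p$ norm defines both hypotheses. Brennan et al. [8] estimate the fraction of effects above a threshold, with matching bounds for two-point mixtures.

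The closest works concern one-sided Gaussian constraints. Blanchard et al. [9] bound the rate for testing an orthant, and Carpentier et al. [10] use Chebyshev polynomials to find the rate for estimating a minimum effect. Our formula contains the multinomial counterpart of the latter rate as a limiting case. To our knowledge, neither the thresholds nor the polynomial rates for a bounded box were known.

Here, we prove matching bounds for this problem. With all bins inspected and $\Delta$ of order $1/N$, the complexity passes through $N^{1/2},N^{3/4},N^{5/6},\dots$ as $\epsilon$ decreases. With only polynomially many bins in $n$, it is at least $N/\mathrm{poly}(n)$.

Pairing unbiased polynomial estimators with moment-matched priors is an established method [11, 12], and exponents of the form $1-1/k$ also occur in estimating Rényi entropy [13]. Our contribution is the location of the thresholds, the trade-off with the number of bins, and the dimension-free worst case.

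### 1.1 Notation

- $\Sigma_N$ is the probability simplex with $N$ bins.
- $T_j$ is the Chebyshev polynomial of the first kind of degree $j$.
- $\mathrm{Poi}(\zeta)$ is the Poisson law with mean $\zeta$.
- $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. Subscripts list the parameters on which the constants may depend.

## 2 A Motivating Example and Problem Definition

Consider a uniform reference and two populations. In the first, every bin is off by $\pm\Delta$, which is acceptable. In the second, a quarter of the bins are off by $\pm2\Delta$ and the rest are exact. With balanced signs, the two lists of deviations have the same first three moments. We shall see that four-fold coincidences among the records are then needed, at a cost of order $N^{3/4}$ records when $\Delta=1/(4N)$.

Formally, fix a known reference $a\in\Sigma_N$, a tolerance $\Delta>0$ and a margin $\lambda>1$. For $\alpha\in\Sigma_N$, let

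$$\theta_i=(\alpha_i-a_i)/\Delta,\qquad V=\{\alpha\in\Sigma_N:\max_i|\theta_i|\le1\}.$$

Bin $i$ is *violated* if $|\theta_i|\ge\lambda$. Some margin is needed, since otherwise the hypotheses below would touch.

**Definition 1.** Let $m$ records be drawn independently from $\alpha$. An *audit* inspects at most $s\le N$ bins, possibly adaptively and at random, and learns the number of records in each. With probability at least $1-\delta$, it must return TRUE if $\alpha\in V$, and FALSE if at least $\epsilon N$ bins are violated. We write $m^*$ for the least $m$ that admits an audit.

## 3 Further Definitions

### 3.1 Chebyshev thresholds

Let $u=\operatorname{arccosh}\lambda$, and define

$$\epsilon_j=T_j(\lambda)^{-2}=\cosh^{-2}(ju),\qquad \eta_j=\epsilon-\epsilon_j,\qquad J=\min\{j:\epsilon_j<\epsilon\}.$$

For $x\ge1$ we have $xT_j(x)\le T_{j+1}(x)\le 2xT_j(x)$, and hence $x^j\le T_j(x)\le(2x)^j$. Together with $T_{2j}=2T_j^2-1$, this gives

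$$(2\lambda)^{-2j}\le\epsilon_j\le\lambda^{-2j},\qquad \epsilon_{j+1}\le\epsilon_j/\lambda^2,\qquad \epsilon_{2j}\le\epsilon_j^2. \tag{1}$$

In particular, $\eta_{2j}\ge\epsilon/2$ whenever $j\ge J$ and $\epsilon\le1/2$.

On $[-1,1]$, one has $|T_d^{(r)}|\le T_d^{(r)}(1)=\prod_{i=0}^{r-1}\frac{d^2-i^2}{2i+1}$ [14]. All roots of $T_d$ lie in $(-1,1)$, so on $[1,\infty)$ the function $T_d^{(r)}$ is nondecreasing and $T_d^{(r)}/T_d$ is nonincreasing. Therefore

$$|T_d^{(r)}(x)|\le T_d(x_0)\,d^{2r}/r!\qquad\text{for } x_0\ge1,\ |x|\le x_0. \tag{2}$$

### 3.2 Poisson counts

For $X\sim\mathrm{Poi}(\zeta)$ with $\zeta\le\bar\zeta$, Bennett's inequality gives

$$\Pr(|X-\zeta|\ge x)\le2\exp\big(-\tfrac x2\ln(1+x/\bar\zeta)\big). \tag{3}$$

For a polynomial $P(\zeta)$, let $\hat P(X)$ be obtained by replacing each $\zeta^r$ with $X(X-1)\cdots(X-r+1)$. Then

$$\mathbb E\hat P(X)=P(\zeta),\qquad \mathbb E\hat P(X)^2=\sum_{r\ge0}P^{(r)}(\zeta)^2\zeta^r/r!. \tag{4}$$

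The second identity follows by applying $P(\partial_\xi)P(\partial_{\xi'})$ at the origin to $\mathbb E[(1+\xi)^X(1+\xi')^X]=e^{\zeta(\xi+\xi'+\xi\xi')}$.

### 3.3 Moment-matched priors

The next lemma generalises the example of Section 2. Its building blocks are extremal measures of the classical Chebyshev–Markov kind [15].

**Lemma 2.** For $\epsilon\le1/2$, there are symmetric probability measures $\mu$ on $[-1,1]$ and $\nu$ on $[-1,1]\cup\{\pm\lambda\}$ with $\nu\{\pm\lambda\}=\epsilon$ and the following property. The differences $D_r=\int x^r\,d(\nu-\mu)$ vanish for odd $r$ and for $r<2J$, and

$$|D_{2j}|\le32^j\eta_j\lambda^{2j}\qquad(j\ge J).$$

*Proof.* For $i\ge1$, take the divided difference on the $2i+3$ nodes $\pm\lambda$ and $x_l=\cos(l\pi/(2i))$, $0\le l\le 2i$. This is a symmetric signed measure that annihilates polynomials of degree at most $2i+1$. Its signs alternate: it is positive at $\pm\lambda$ and at odd $l$, and negative at even $l$.

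Normalise its positive and negative parts to probability measures $\nu_i$ and $\mu_i$. Since $T_i^2(x_l)$ equals $1$ for even $l$ and $0$ for odd $l$, integrating $T_i^2$ shows that $\nu_i\{\pm\lambda\}=\epsilon_i$. For $i=0$, let $\mu_0$ be the point mass at $0$ and let $\nu_0$ be uniform on $\{\pm\lambda\}$. By (1),

$$\Big|\int x^{2j}\,d(\nu_i-\mu_i)\Big|\le\epsilon_i\lambda^{2j}+1\le2\cdot4^i\epsilon_i\lambda^{2j}\qquad(j>i).$$

Mix the pairs with indices $J-1$ and $J$, giving the first the weight $\gamma=\eta_J/(\epsilon_{J-1}-\epsilon_J)\in(0,1]$. The mixture has $\nu\{\pm\lambda\}=\epsilon$.

Subadditivity of $\tanh$ gives $1-\lambda^{-2}=\tanh^2u\ge(1-\epsilon_J)/J^2\ge1/(2J^2)$. By (1), it follows that $\epsilon_i\le2J^2(\epsilon_i-\epsilon_{i+1})$ for all $i$. Thus $\gamma\epsilon_{J-1}\le2J^2\eta_j$ for $j\ge J$, and $\epsilon_J\le2J^2\eta_j$ for $j>J$. Adding the two contributions, $|D_{2j}|\le8j^24^j\eta_j\lambda^{2j}\le32^j\eta_j\lambda^{2j}$. ∎

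## 4 A Subsampling Scheme

We first treat one block of $t$ bins with independent counts $X_i\sim\mathrm{Poi}(m_0\alpha_i)$. Let $b$ be an upper bound on $\lambda\Delta$ and on every $a_i$ in the block. Put

$$y=m_0\lambda^2\Delta^2/b,\qquad L=\ln t.$$

For $j\ge J$, the polynomial $Q=\epsilon_jT_j^2$ is nonnegative, at most $\epsilon_j$ on $[-1,1]$, and at least $1$ outside $(-\lambda,\lambda)$. Since $Q(\theta_i)$ is a polynomial in $m_0\alpha_i$, Section 3.2 provides an unbiased estimator $\hat Q_i$ of it.

> **Algorithm 1: Block test**
>
> **Input:** counts $X_1,\dots,X_t$. **Parameters:** $j\ge J$ and $Z>0$. **Output:** TRUE or FALSE.
>
> 1. Flag bin $i$ if $|X_i-m_0a_i|>m_0\Delta(1+\lambda Z)$. If any bin is flagged, return FALSE.
> 2. If $S=\sum_i\hat Q_i$ exceeds $t(\epsilon_j+\eta_j/4)$, return FALSE.
> 3. Return TRUE.

Step 1 catches gross violations, which would otherwise inflate the variance of $S$.

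**Lemma 3.** A bin with $|\theta_i|\le1$ is flagged with probability at most $2\exp(-\frac12yZ\ln(1+Z/2))$. A bin with $|\theta_i|\ge1+2\lambda Z$ escapes the flag with probability at most $2\exp(-y\min(Z,Z^2)/12)$.

*Proof.* Let $\beta=\lambda\Delta/b\le1$ and $x=m_0\lambda\Delta Z=yZ/\beta$. For the first claim, apply (3) with $\bar\zeta=2m_0b$, and use $\beta^{-1}\ln(1+\beta Z/2)\ge\ln(1+Z/2)$.

For the second, stochastic monotonicity lets us bound the relevant tail at $|\theta_i|=1+2\lambda Z$. Apply (3) with $\bar\zeta=2m_0b+2x$. The exponent is at least $x^2/(6m_0b+6x)$ in absolute value, where $x^2/(m_0b)=yZ^2$ and $x\ge yZ$. ∎

**Lemma 4.** Let $t$ and $C_1$ exceed suitable universal constants, and write $\eta=\eta_j$. Suppose that either all $|\theta_i|\le1$ (correct answer TRUE), or at least $(\epsilon-\eta/2)t$ bins of the block are violated (correct answer FALSE).

- **(A)** If $j\le L/200$, $t\eta^2\ge\epsilon t^{1/4}$ and $y\ge C_1j(\sqrt t\,\eta)^{-1/j}$, then Algorithm 1 with $Z=(t\eta^2/\epsilon)^{1/(2j)}/30000$ errs with probability at most $100^{-j}$.
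- **(B)** If $j\ge L$, $\eta\ge\epsilon/2$ and $y\ge C_1j^4/L^3$, then Algorithm 1 with $Z=10^{-4}(L/j)^2$ errs with probability at most $1/100$. In this case, Step 2 is omitted if $\lambda\ge2$.

*Proof.* By Lemma 3, Step 2 needs to be analysed only when all $|\theta_i|\le1+2\lambda Z$. Let $d=2j$ and $W_i=\mathbb E\hat Q_i^2$. By (4),

$$W_i=\sum_{r=0}^d\frac{Q^{(r)}(\theta_i)^2v_i^r}{r!},\qquad v_i=\frac{\alpha_i}{m_0\Delta^2}\le\frac{\lambda^2+\lambda|\theta_i|}{y}.$$

We will establish a bound of the form

$$W_i\le\omega\,t\eta^2\big(1+Q(\theta_i)/\epsilon\big). \tag{5}$$

This gives $\operatorname{Var}S\le\omega t\eta^2(t+\mathbb ES/\epsilon)$. In the TRUE case, $\mathbb ES\le t\epsilon_j$ and $\operatorname{Var}S\le2\omega t^2\eta^2$. In the FALSE case, $\mathbb ES=t\epsilon_j+G$ with $G\ge t\eta/2$, and $\operatorname{Var}S\le10\omega G^2$. By Chebyshev's inequality, Step 2 then errs with probability at most $40\omega$.

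*Case (A).* We have $yZ\ge C_1j/30000$ and $\ln(Z/2)\ge L/(8j)-\ln60000\ge L/(16j)$. Since $t\ge e^{200j}$, Lemma 3 and a union bound show that Step 1 errs with probability at most $100^{-j}/2$ for large $C_1$.

Let $z=\max(1,|\theta_i|)/\lambda\le3Z$ and $\kappa=d/y$. The roots of $Q$ lie in $[-1,1]$, and its leading coefficient is at most $(2/\lambda)^d$. Hence $|Q^{(r)}(\theta_i)|\le(2/\lambda)^d\frac{d!}{(d-r)!}(2\lambda z)^{d-r}$, and

$$W_i\le\Big(\frac4{\lambda^2}\Big)^d\sum_r\binom dr(dv_i)^r(4\lambda^2z^2)^{d-r}\le(16z^2+4\kappa z+4\kappa)^d .$$

The bounds $x^j\le T_j(x)\le(2x)^j$ give $z^d\le2^d(\epsilon+Q(\theta_i))$. Bounding the sum of three terms by three times the largest,

$$W_i\le\big(1+Q(\theta_i)/\epsilon\big)\max\{(24\kappa)^d,\ \epsilon(96z)^d\}.$$

By the choice of $y$ and $Z$, both entries of the maximum are at most $100^{-d}t\eta^2$. So (5) holds with $\omega=100^{-2j}$, which suffices.

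*Case (B).* Here $yZ^2\ge10^{-8}C_1L$, so Step 1 errs with probability at most $2/t$. If $\lambda\ge2$, then $1+2\lambda Z\le\lambda$, and Step 1 alone suffices.

Otherwise, we may assume $|\theta_i|\le x_0=1+4Z$, so that $v_i\le7/y$. Moreover, $T_d(x_0)\le e^{d\sqrt{8Z}}\le t^{1/8}$. Apply (2) to $Q=\epsilon_j(1+T_d)/2$, and use $\epsilon_j\le\eta$:

$$W_i\le\eta^2t^{1/4}\sum_r\frac{(d^4v_i)^r}{(r!)^3}\le\eta^2t^{1/4}e^{3(d^4v_i)^{1/3}}\le\eta^2\sqrt t .$$

Thus (5) holds with $\omega=t^{-1/2}$. ∎

The full scheme runs the block test on disjoint blocks of bins, all with the same records.

> **Algorithm 2: Subsampled audit**
>
> **Input:** $m=\lceil8m_0\rceil$ records and a budget of $s$ bins. **Output:** TRUE or FALSE.
>
> 1. Let $R=\lceil\ln(1/\delta)\rceil$. Choose $R$ disjoint blocks of $t=\lfloor s/R\rfloor$ bins uniformly at random.
> 2. Draw $m'\sim\mathrm{Poi}(m_0)$. If $m'>m$, return TRUE. Otherwise, keep $m'$ records chosen at random.
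> 3. Run Algorithm 1 on each block and return the majority answer.

Step 2 can be simulated from the inspected counts by hypergeometric sampling. Up to the event $m'>m$, it produces independent Poisson counts.

## 5 Main Results

With $t=\lfloor s/\lceil\ln(1/\delta)\rceil\rfloor$ and $L=\ln t$, define

$$f(j)=\frac{j\,(1+j/L)^3}{\big(\sqrt t\,(\epsilon-\epsilon_j)\big)^{1/j}},\qquad F=\min_{j\ge J}f(j).$$

**Theorem 5.** There is a universal constant $C_0$ with the following property. Let $a$ be uniform, $\lambda>1$, $\lambda\Delta\le1/(2N)$, $\epsilon\le1/4$, $\delta\le1/100$ and $t\ge C_0/\epsilon$. Then

$$m^*\asymp\frac{F}{N\lambda^2\Delta^2}.$$

The condition on $t$ asks only for a constant multiple of the $\epsilon^{-1}\ln(1/\delta)$ bins used with exact masses. Note also that $\epsilon N$ violations are possible only if $\lambda\Delta\le2/(\epsilon N)$.

*Proof.* For $j\ge J$, we have $\sqrt t\,\eta_j\le\sqrt t$ and $\sqrt t\,\eta_{2j}\ge1/\sqrt t$. Consequently,

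$$f(j)\gtrsim\frac{\max(j,L)^4}{L^3}\ \text{ if } j\ge\frac L{200},\qquad f(2j)\lesssim\frac{j^4}{L^3}\ \text{ if } j\ge L. \tag{6}$$

**Upper bound.** Let $j$ minimise $f$. If $t\eta_j^2<\epsilon t^{1/4}$, replace $j$ by $2j$. This multiplies $f$ by at most $32$, because $\sqrt t\,\eta_{2j}\ge\epsilon\sqrt t/2\ge t\eta_j^2/2$. Now either $t\eta_j^2\ge\epsilon t^{1/4}$ or $\eta_j\ge\epsilon/2$.

If $j$ meets the first two conditions of Lemma 4(A), that lemma applies with $y\asymp F$. Otherwise, we claim that $f(j)\gtrsim\max(j,L)^4/L^3$. For $j>L/200$, this is (6). In the remaining case, $\eta_j\ge\epsilon/2$ and $t\eta_j^2<\epsilon t^{1/4}$. Then $\sqrt t\,\eta_j<2t^{-1/4}$, so $f(j)\ge\frac j2e^{L/(4j)}\ge L/8$. This proves the claim, and Lemma 4(B) applies with index $2\lceil\max(j,L)\rceil$ and $y\asymp F$.

In both cases, the final index satisfies $t\eta^2\ge400\epsilon$. Run Algorithm 2 with $b=1/N$ and $m_0=yb/(\lambda\Delta)^2$.

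Suppose that at least $\epsilon N$ bins are violated. By Chebyshev's inequality, a block contains fewer than $(\epsilon-\eta/2)t$ of them with probability at most $4\epsilon/(t\eta^2)\le1/100$. Sampling without replacement is negatively associated [16], so the probability that several blocks are all deficient is at most the product of the individual probabilities. Given the blocks, the tests are independent. Hence any $h$ specified blocks all err with probability at most $50^{-h}$. The same holds when $\alpha\in V$.

Since $R\ge5$, the majority errs with probability at most $2^R50^{-R/2}\le\delta/2$. Finally, $m_0\ge Ny\ge N/t\ge R$, so $\Pr(m'>m)\le e^{-6R}\le\delta/2$.

**Lower bound.** Suppose an audit with $m$ records exists. Put $\rho=mN\Delta^2$ and

$$F_0(\lambda,\epsilon)=\min_{j\ge J}\ j(\sqrt t\,\eta_j)^{-1/j}.$$

Let either $(\lambda',\epsilon')=(\lambda,\epsilon)$, or $\lambda'\ge\lambda$ and $\epsilon'=2\epsilon$. Put $w=(\lambda-1)/(\lambda'-1)\le1$. In Steps 1 to 3, we prove that

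$$Y:=\rho w^2\lambda'^2\ge F_0(\lambda',\epsilon')/4500. \tag{7}$$

In these steps, $\mu,\nu,D_r,J$ and $\eta_j$ refer to Lemma 2 with parameters $(\lambda',\epsilon')$.

*Step 1: the priors.* As in [2], split the bins into $M=\lfloor N/2\rfloor$ pairs. A leftover bin keeps mass $1/N$. Independently for each pair, draw $x$ from $\mu$ or from $\nu$, and assign the masses

$$1/N\pm\Delta(1-w+wx).$$

The map $x\mapsto1-w+wx$ sends $[-1,1]$ into itself, $[-\lambda',\lambda']$ into $[-\lambda,\lambda]$, and $\lambda'$ to $\lambda$. So $\alpha\in\Sigma_N$ always, and $\alpha\in V$ under $\mu$.

Under $\nu$, each pair is violated with probability at least $\epsilon$. Since $\epsilon M\ge C_0$ and $\epsilon N/2\le\epsilon M+1/8$, the Berry–Esseen theorem shows that at least $\epsilon N$ bins are violated with probability at least $0.45$.

*Step 2: removing adaptivity.* Give the audit the leftover count, and both counts of every pair it touches. Under either prior, the pairs of counts are exchangeable. The answers therefore have the same law as if the audit opened pairs $1,2,\dots,\min(s,M)$ in order.

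Now supply $\mathrm{Poi}(m)$ records and reveal their number. With probability at least $1/2$ there are $m$ or more, in which case we subsample $m$ and run the audit. Otherwise we return TRUE. This test returns FALSE with probability at most $\delta$ under $\mu$, and at least $0.45\cdot0.99/2>1/5$ under $\nu$.

The opened pairs are now independent. The remaining information is independent of them and has the same law under both priors. Let $\chi^2$ be the chi-squared divergence of the counts of one pair under $\nu$ from those under $\mu$. By Cauchy–Schwarz,

$$(1+\chi^2)^s\ge1/(25\delta)\ge\delta^{-0.3}. \tag{8}$$

*Step 3: one pair.* Let $\tau=N\Delta\le1/2$, and let $\zeta_\pm=\frac mN(1\pm\tau(1-w))$ be the means of the two counts $X,X'$ at $x=0$. The likelihood ratio of $x$ against $0$ is

$$\ell_x=(1+px)^X(1-qx)^{X'},\qquad p\zeta_+=q\zeta_-=m\Delta w,$$

where $p\le q\le\min(1/2,2\tau w)$. Put $g=\sqrt{1-q^2}$. For $|x|\le1$ we have $(\ell_x+\ell_{-x})/2\ge\sqrt{\ell_x\ell_{-x}}\ge g^{X+X'}$. By symmetry of $\mu$, this gives $\int\ell_x\,d\mu\ge g^{X+X'}$.

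The Poisson generating function yields $\mathbb E_0[\ell_x\ell_{x'}g^{-X-X'}]=e^{A+Bxx'}$. The linear terms cancel, and

$$A=\frac{2m}N\Big(\frac1g-1\Big)\le10\rho w^2,\qquad B=\frac{\zeta_+p^2+\zeta_-q^2}{g}\le10\rho w^2.$$

Integrating both $x$ and $x'$ against $\nu-\mu$ and using Lemma 2,

$$\chi^2\le e^A\sum_r\frac{B^rD_r^2}{r!}\le2\cosh(10Y)\sum_{j\ge J}\eta_j^2\frac{(320Y)^{2j}}{(2j)!}\le2\sum_{j\ge J}\eta_j^2\frac{(330Y)^{2j}}{(2j)!}.$$

The last step multiplies the two power series and uses that $\eta_j$ increases with $j$.

Suppose that (7) fails. Since $(2j)!\ge(2j/e)^{2j}$, the $j$-th term of the last sum is at most $\eta_j^2(450Y/j)^{2j}\le100^{-j}/t$. Thus $\chi^2\le2/(99t)$. As $s\le4t\ln(1/\delta)$, this contradicts (8).

*Step 4: choosing $\lambda'$.* We return to the original meaning of $J$. Suppose first that $J\le8L$, and let $j$ attain $F_0=F_0(\lambda,\epsilon)$. If $j\le L$, then $F\le8F_0$. If $j>L$, then $F_0\ge L/2$, while $F\le f(2\lceil8L\rceil)\lesssim L$ by (6). So (7) with $(\lambda',\epsilon')=(\lambda,\epsilon)$ gives $\rho\lambda^2\gtrsim F$.

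Suppose now that $J>8L$, and put $H=\ln(1/\epsilon)\le L$. From $\epsilon\le\epsilon_{J-1}$ we get $(J-1)u\le\ln(2/\sqrt\epsilon)\le H$, and so $u\le2H/J$. Take

$$\epsilon'=2\epsilon,\qquad \lambda'=\cosh u',\qquad u'=\frac{\operatorname{arccosh}\big((2\epsilon)^{-1/2}\big)}{L}\in\Big[\frac H{4L},1\Big].$$

Then $u\le u'$ and $\lambda'<2$. The power series of $\cosh$ gives $w\le(u/u')^2\le64L^2/J^2$. Every index admissible for $(\lambda',\epsilon')$ exceeds $L$, so $F_0(\lambda',\epsilon')\ge L/2$. By (7) and (6),

$$\rho\lambda^2\ge\rho\gtrsim J^4/L^3\gtrsim f(2J)\ge F.\qquad∎$$

The formula simplifies in two regimes.

**Corollary 6.** Assume the hypotheses of Theorem 5.

1. For fixed $\lambda$ and $\epsilon$,
$$m^*\asymp_{\lambda,\epsilon}\frac1{N\Delta^2}\Big(\frac{\ln(1/\delta)}{s}\Big)^{1/(2J)}.$$
This upper bound holds for every reference $a\in\Sigma_N$.
2. If $\lambda-1\le(\ln(1/\epsilon)/L)^2$, then
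$$m^*\asymp\frac{\ln^4(1/\epsilon)}{N(\lambda-1)^2\Delta^2L^3}.$$

*Proof.* For part 1, every $f(j)$ is at least $t^{-1/(2J)}$, and $f(J)\lesssim_{\lambda,\epsilon}t^{-1/(2J)}$. For a general reference, put $b=2/(\eta_JN)$ and treat each bin with $a_i>b$ as empty, that is, set $a_i=X_i=0$. There are fewer than $\eta_JN/2$ such bins. The violated fraction remains at least $\epsilon-\eta_J/2$, which exceeds both $\epsilon_J$ and $\epsilon/2$. After doubling $C_0$, the proof of the upper bound applies with this fraction and this $b$.

For part 2, we have $u\asymp\sqrt{\lambda-1}$ and $u\le\sqrt{2(\lambda-1)}$. Hence $J\asymp\ln(1/\epsilon)/u$ and $J\ge L/3$. Now (6) gives $F\asymp J^4/L^3$. ∎

Part 2 is the counterpart of the Gaussian rate in [10].

We finally remove the dependence on the reference and on the dimension. Let $m^*(k)$ be the supremum of $m^*$ over all $N\ge k$ and all $a\in\Sigma_N$, with $\epsilon=k/N$, $s=N$ and $\delta=1/100$.

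**Theorem 7.** Fix $\lambda>1$ and put $\Lambda=\sqrt{\operatorname{arccosh}(\lambda)\ln k}$. If $k$ is large enough in terms of $\lambda$, and $\lambda\Delta\le e^{-3\Lambda}/k$, then

$$m^*(k)\asymp_\lambda\frac{\sqrt{\ln k}}{k\Delta^2}\,e^{-2\Lambda}.$$

*Proof.* We use $e^{-2ju}\le\epsilon_j\le4e^{-2ju}$.

**Lower bound.** Let $i=\lceil\Lambda/(2u)\rceil$, and take the uniform reference on $N=\lceil k/\epsilon_i\rceil\lesssim_\lambda ke^\Lambda$ bins. For large $k$, Theorem 5 applies. We have $J>i$ and $t\eta_j^2\le k$ for all $j\ge J$. Hence $F\ge ik^{-1/(2i)}\ge ie^{-\Lambda}$, which gives the bound.

**Upper bound.** Let $m_0=K\sqrt{\ln k}\,e^{-2\Lambda}/(k\Delta^2)$ with $K=K(\lambda)$ large, and produce Poisson counts as in Algorithm 2. This fails with probability $o(1)$ as $k\to\infty$. Ignore the bins with $a_i>4/k$, of which there are fewer than $k/4$. We return FALSE if any of the tests below does.

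*Light bins.* To the bins with $a_i\le b_*=e^{-3\Lambda}/k$, apply only Step 1 of Algorithm 1, with $b=b_*$ and $Z=(\lambda-1)/(2\lambda)$. Here $y\ge e^\Lambda$, so by Lemma 3 a violated light bin is flagged with probability $1-o(1)$.

The number of light bins is unbounded, so we control false flags by mass. Let $x=m_0\lambda\Delta Z$, $\bar\zeta=2m_0b_*$, $\xi=x/(2\bar\zeta)\le1$ and $h=\bar\zeta\xi^2=yZ^2/8$. For $X\sim\mathrm{Poi}(\zeta)$ with $\zeta\le\bar\zeta$, we have $\mathbb E\cosh(\xi(X-\zeta))\le e^{\zeta\xi^2}$. By Markov's inequality and convexity,

$$\Pr(|X-\zeta|>x)\le\frac{e^{\zeta\xi^2}-1}{\cosh(\xi x)-1}\le\frac{\zeta}{\bar\zeta}\cdot\frac{e^h}{\cosh(2h)-1}.$$

The means sum to at most $m_0$. So for $\alpha\in V$, some light bin is flagged with probability $O(e^{-h}/b_*)=o(1)$.

*Remaining bins.* Let $b_l=4e^{-2ul}/k$, and let class $l$ consist of the remaining bins with $b_{l+1}<a_i\le b_l$. We consider the indices $l\ge0$ with $b_l>b_*$, all of which are $O_\lambda(\sqrt{\ln k})$. Let $q_l$ be the reference mass of class $l$ plus $(l+1)^{-2}$, so that $\sum_lq_l<3$. Pad class $l$ with empty bins to size $t_l=\lceil q_l/b_{l+1}\rceil\le2q_l/b_{l+1}$.

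Suppose that $k$ bins are violated and none of them is light. Then some class contains at least $kq_l/4$ of them, which is at least a fraction $\epsilon^{(l)}=e^{-2u(l+1)}/4$ of $t_l$.

Run Algorithm 1 on each class, with $\epsilon^{(l)}$, $b=b_l$ and $j=l+j_0$. Choose $j_0=j_0(\lambda)\ge2$ so that $\epsilon_j\le\epsilon^{(l)}/2$. Then $\eta=\epsilon^{(l)}-\epsilon_j$ satisfies

$$t_l\eta^2\ge ke^{-2uj}/(256j^2).$$

Both $t_l$ and $t_l\eta^2$ are $k^{1+o(1)}$, so the first two conditions of Lemma 4(A) hold. Since $2uj+\ln k/(2j)\ge2\Lambda$,

$$j(t_l\eta^2)^{-1/(2j)}\lesssim_\lambda jk^{-1/(2j)}\lesssim_\lambda\sqrt{\ln k}\,e^{2ul-2\Lambda}.$$

In this class, $y=\frac14K\lambda^2\sqrt{\ln k}\,e^{2ul-2\Lambda}$, so the third condition holds for large $K$. The total error is at most $\sum_{j\ge2}100^{-j}+o(1)<1/100$. ∎

Estimating a single bin of mass $1/k$ to within $\Delta$ takes order $1/(k\Delta^2)$ records. In the worst case, pooling $k$ violations thus saves more than any power of $\ln k$, but less than any power of $k$.

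## 6 Numerical Illustration

The table gives the exponent $1-1/(2J)$ of $N$ in the number of records, for $s=N$, $\lambda\Delta=1/(2N)$ and fixed $\delta$. The entries are computed from Corollary 6, not from simulations. The value $\epsilon=0.001$ appears in the experiments of [1].

| $\lambda$ | $1/\epsilon_1,\,1/\epsilon_2,\dots$ | $\epsilon=0.1$ | $\epsilon=0.01$ | $\epsilon=0.001$ |
|---|---|---|---|---|
| 1.5 | 2.25, 12.25, 81, 552.25, 3782.25 | 3/4 | 7/8 | 9/10 |
| 2 | 4, 49, 676, 9409 | 3/4 | 5/6 | 7/8 |
| 4 | 16, 961, 59536 | 1/2 | 3/4 | 5/6 |

## 7 Conclusions

We have determined how many records a subsampled supremum-norm audit needs. In the setting of Theorem 5, every audit needs $\Omega(N/\sqrt s)$ records, so subsampling bins does not remove the curse of dimensionality from the data requirement. Choosing the bins adaptively gains at most a constant factor.

High confidence, by contrast, is cheap. For fixed $\lambda$ and $\epsilon$, and given enough bins, an error probability small enough to cover $G$ subgroups multiplies the records per subgroup by only $O((\ln G)^{1/(2J)})$.

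We have not optimised the constants, which are large. The sharp rate for each individual non-uniform reference, and for error bars wider than the bin masses, remains open.

## References

[1] G. Martinez Matilla and J. Marecek. Sample complexity of bias detection with subsampled point-to-subspace distances. arXiv:2502.02623, 2025.

[2] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*, 2008.

[3] B. B. Bhattacharya and R. Mukherjee. Sparse uniformity testing. arXiv:2109.10481.

[4] C. Daskalakis, G. Kamath and J. Wright. Which distribution distances are sublinearly testable? *SODA*, 2018.

[5] G. Valiant and P. Valiant. The power of linear estimators. *FOCS*, 2011.

[6] C. L. Canonne, A. Jain, G. Kamath and J. Li. The price of tolerance in distribution testing. *COLT*, 2022.

[7] L. Kania, T. Manole, L. Wasserman and S. Balakrishnan. Testing imprecise hypotheses. arXiv:2510.20717.

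[8] J. Brennan, R. K. Vinayak and K. Jamieson. Estimating the number and effect sizes of non-null hypotheses. *ICML*, 2020.

[9] G. Blanchard, A. Carpentier and M. Gutzeit. Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. arXiv:1702.03760.

[10] A. Carpentier, S. Delattre, E. Roquain and N. Verzelen. Estimating minimum effect with outlier selection. arXiv:1809.08330.

[11] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.

[12] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

[13] J. Acharya, A. Orlitsky, A. T. Suresh and H. Tyagi. Estimating Rényi entropy of discrete distributions. *IEEE Trans. Inf. Theory*, 2017.

[14] T. J. Rivlin. *Chebyshev Polynomials*. Wiley, 1990.

[15] S. Karlin and W. J. Studden. *Tchebycheff Systems*. Interscience, 1966.

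[16] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 1983.
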